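# Limits of the compression approach: a nearly quadratic lower bound for margin classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that can be compressed generalizes. The sample compression conjecture asserts a sharp converse: a sample labeled by a class of dimension $d$ can always be compressed to $O(d)$ of its examples. We show that this statement is false for real-valued classes, the setting of margin bounds for deep nets, however small the constant scale at which the dimension is measured.

For every $\gamma>0$ and every large $d$ we construct a class with $\gamma$-fat-shattering dimension at most $d$, together with samples that it classifies with margin $1$, for which every compression scheme must keep $\Omega_\gamma(d^2/\log^3 d)$ examples. The scheme may use a random helper string, any fixed number of extra bits, and an arbitrary reconstruction map. The exponent $2$ equals that of the best known upper bound for binary classes. The binary conjecture itself remains open.

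## 1 Introduction

One way to explain why a large model generalizes is to exhibit a small model that behaves like it on the training set. Arora, Ge, Neyshabur and Zhang (2018) did this for deep nets. They encode a noise-stable net with few bits, using a random *helper string* fixed in advance, and they recover earlier margin bounds in the same way. It is natural to ask whether this explanation is always available. If a class of margin classifiers can be learned from about $d$ examples, can its fit to a sample be compressed to size about $d$?

Bits alone do not suffice. Thresholds on a line already defeat the more general PAC-Bayes method (Livni and Moran, 2020). The compressor should therefore also be allowed to keep some training examples, as in Littlestone and Warmuth (1986). For binary classes of VC dimension $d$, Floyd and Warmuth (1995) conjectured that size $O(d)$ then suffices. Moran and Yehudayoff (2016) proved the bound $2^{O(d)}$, and Cai et al. (2026) recently improved it to $O(d^2\log^2 d)$.

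The VC dimension of a deep net is about as large as its parameter count or larger. Margin bounds avoid it by controlling the fat-shattering dimension or the Rademacher complexity of the real-valued outputs (Bartlett, 1998; Bartlett, Foster and Telgarsky, 2017). Hanneke, Kontorovich and Sadigurschi (2019) showed that this too yields compression of bounded size, exponential in the fat-shattering dimension at a small constant fraction of the margin. The margin version of the conjecture asks whether, for *some* constant fraction, the size can be made linear. We show that it cannot.

**Contributions of this paper.**

1. A lower bound of $d^2/\log^3d$ examples, valid at every constant scale and for unrestricted schemes (Section 2). It holds already for norm-bounded linear classifiers in a suitable normed space.
2. A family of samples, indexed by a finite quotient of a free group, in which any $k$ examples leave many labels undetermined (Section 3).
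3. A randomized rule that extends such a labeling to the whole domain while having only about $\sqrt k$ degrees of freedom (Section 4).
4. An averaging argument that transfers low complexity from the free group to a finite quotient (Section 5).

The main idea is to track a random subsample. A function that fits one sample must be extended across a long sequence of overlapping samples, and up to $k$ groups of old points survive each overlap. Tracking all of them would cost dimension $k$. We mark about $L$ of them at random and track only those. The unmarked groups then behave like the marked ones, with about $k/L$ exceptions. The two costs balance at $L\approx\sqrt k$.

**Other related works.** Bounded compression can fail altogether for partial classes (Alon, Hanneke, Holzman and Moran, 2021) and for infinitely many labels (Pabbaraju, 2024). Filling the undefined entries of a partial class with $0$ controls the fat-shattering dimension only at scales above $1/2$. At smaller scales a finite dimension guarantees bounded compression (Aiyer et al., 2026), so the question there is quantitative.

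For binary classes, superlinear lower bounds are known for restricted schemes, namely stable ones (Hanneke and Shaeiri, 2026) and proper ones (arXiv:2612.44200; see also Chernikov, 2026). Zhang, Yang and Wang (2026) obtain size nearly linear in the fat-shattering dimension when only the *average* loss must be preserved. Attias, Hanneke and Ramaswami (2024) reduce real-valued to binary compression in terms of the pseudo-dimension, and ask for a similar reduction in terms of the fat-shattering dimension.

Several of our tools are borrowed. We use the tournaments of Erdős (1963) and a theorem of Herwig and Lascar (2000) on free groups. Lemma 3.2 adapts the acyclic-subgraph bound for index coding (Bar-Yossef, Birk, Jayram and Kol, 2011). Random marking is in the spirit of Clarkson and Shor (1989). Appendix B.2 reproves, in the form we need, standard facts from the theory of piecewise testable languages (Simon, 1975).

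**Notation:** A class is a set $\mathcal F\subseteq[-1,1]^X$, and a sample is a finite set of pairs $(x,y)\in X\times\{\pm1\}$. With $\sigma$ uniform in $\{\pm1\}^m$, the Rademacher complexity is
$$\mathfrak R_m(\mathcal F)=\sup_{x_1,\dots,x_m}\ \mathbb E_\sigma\sup_{F\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_iF(x_i).$$
It is nonincreasing in $m$, as one sees by averaging over subsets.

Points $x_1,\dots,x_m$ are *$\gamma$-shattered* if there are reals $r_i$ such that every $\sigma$ has an $F\in\mathcal F$ with $\sigma_i(F(x_i)-r_i)\ge\gamma$ for all $i$. In that case $\mathfrak R_m(\mathcal F)\ge\gamma$. The largest such $m$ is $\mathrm{fat}_\gamma(\mathcal F)$.

## 2 Compression versus Generalization

We give the compressor the resources of both frameworks at once.

**Definition 1** ($(k,b)$-scheme with helper string). A *compressor* maps a sample to a sequence of at most $k$ of its labeled examples and a string of at most $b$ bits. A *reconstructor* maps any such message to a classifier $X\to\{\pm1\}$. Both maps may depend on the class and on a helper string chosen independently of the sample. The scheme *succeeds* on a sample if the reconstructed classifier labels all of it correctly.

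**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For all $\gamma,\delta\in(0,1)$ and all integers $k\ge2$ and $b\ge0$, there are a finite set $X$, a finite class $\mathcal F\subseteq[-1,1]^X$ and a distribution over samples such that:*

1. *For each sample there is an $F\in\mathcal F$ with $F(x)=y$ on all its examples.*
2. *$\mathfrak R_m(\mathcal F)\le\gamma$ for every $m\ge 2^{C/\gamma}\sqrt k\,\ln^{3/2}k$.*
3. *Every $(k,b)$-scheme, with every value of its helper string, succeeds with probability at most $\delta$.*

Following Hanneke et al. (2019), a scheme with real-valued reconstruction is *uniformly $\varepsilon$-approximate* if it recovers every label to within $\varepsilon$, on every sample labeled by a member of the class.

**Corollary 2.2.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for all large $d$, some class with $\mathrm{fat}_\gamma\le d$ has the following property. For no $\varepsilon<1$ does it admit a uniformly $\varepsilon$-approximate scheme with at most $c_\gamma d^2/\ln^3d$ examples and a bounded number of bits.*

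*Proof.* Apply Theorem 2.1 with $\gamma/2$, $\delta=1/2$, $k=\lfloor c_\gamma d^2/\ln^3d\rfloor$ and each $b$. For small $c_\gamma$ this gives classes $\mathcal F_b$ with $\mathrm{fat}_\gamma(\mathcal F_b)<d$. Place them on disjoint domains, extend each function by $0$, and take the union.

On a shattered set, taking $\sigma_i$ to be the sign of $r_i$ gives a function that is nonzero at every point. So the set lies in one domain. There the class is $\mathcal F_b\cup\{0\}$, and one extra function raises the dimension by at most one.

Finally, taking signs turns a uniformly $\varepsilon$-approximate scheme into a $(k,b)$-scheme that succeeds on all the samples of the theorem. ∎

*Remarks:* (1) The scale may shrink with $d$. Any $\gamma=\omega(1/\log d)$ still gives $d^{2-o(1)}$ examples.

(2) The result concerns exact fitting with a size independent of the sample length $m$, as the conjecture does. Boosting gives size $O(d\log m)$ at small constant scales, so hard samples are necessarily exponentially long.

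(3) Suppose binary schemes of size $\varphi(\mathrm{VC})$ could always be turned into uniformly $\varepsilon$-approximate schemes of size $O(\varphi(\mathrm{fat}_{c\varepsilon}))$, a reduction of the kind Attias et al. ask about. Corollary 2.2 would then force $\varphi(d)=\Omega(d^2/\log^3d)$. So either no such reduction exists or the binary conjecture is false.

### 2.1 Example: Linear classifiers with margin

In Euclidean space the Perceptron keeps at most $1/\rho^2$ examples at margin $\rho$, which matches the dimension-free sample complexity. This fails for other norms.

Given the class of Theorem 2.1, put $\|z\|=\max_{F\in\mathcal F}|\langle F,z\rangle|$ on $\mathbb R^X$, modulo the kernel of this seminorm. Each point $x$ becomes a vector $e_x$ of norm at most $1$. The linear functionals of norm at most $1$ form the convex hull of $\pm\mathcal F$, and they separate every hard sample with margin $1$. For $m$ as in the theorem, their Rademacher complexity on these points is at most $2\gamma+m^{-1/2}$. Yet $k$ support vectors do not suffice.

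## 3 Samples that resist compression

Fix integers $R\ge2$, $k\ge2$ and $Q\ge1$, and put $J=2^{R+1}$. Eventually $R$ will be of order $1/\gamma$, and $Q$ will be large enough to defeat the extra bits.

### 3.1 Colored trees

Take a finite tournament in which every set of at most $2k^J$ vertices is beaten by a single vertex. A large random tournament has this property (Erdős, 1963). Its vertices are our *colors*.

Consider colored complete ordered $k$-ary trees in which the color of each node beats the colors of all its proper descendants. Those of height $J$ are called *trees*, and those of height $J-1$ are called *stems*. Deleting the leaves of a tree $\tau$ gives its stem $\bar\tau$. The $k$ subtrees below the root are also stems, called the *children* of $\tau$. Write $\tau'\to\tau$ if $\bar\tau$ is a child of $\tau'$.

**Definition 2** (Domination at level $j$). Let $0\le j\le R$. The *$j$-shape* of a colored tree is its restriction to depths at most $J-2^{j+1}$. For trees or stems $a,a'$, write $a\succeq_ja'$ if the subtree of $a$ at some node of depth at most $2^j$ has the same $j$-shape as $a'$. Write $a\succ_ja'$ if that node can be chosen different from the root.

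These relations never look below depth $J-1$, so they do not distinguish a tree from its stem.

**Lemma 3.1.**

1. *For any $k$ trees there is a tree $\tau'$ with $\tau'\to\tau$ for each of them.*
2. *If $a$ is a child of $\tau$ then $\tau\succ_0a$. Each $\succeq_j$ is reflexive, and both relations grow with $j$.*
3. *For $j<R$, if $a\succeq_ja'\succeq_ja''$ then $a\succeq_{j+1}a''$. If moreover $a\succ_ja'$, then $a\succ_{j+1}a''$.*
4. *If $a\succ_ja'$, then the root color of $a$ beats the root color of $a'$.*

*Proof.* For (1), use the given stems as children and choose a root color that beats their at most $2k^J$ colors. The same step shows, by induction on the height, that trees exist. Items (2) and (4) are immediate.

For (3), concatenate the two node addresses. The resulting node has depth at most $2^{j+1}$. Its subtree agrees with $a''$ down to depth $J-2^{j+1}-2^j\ge J-2^{j+2}$. ∎

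For sets $B,B'$ of stems, write $a\succ_jB$ if $a\succ_ja'$ for all $a'\in B$. Write $B'\succeq_jB$ if every $a\in B$ has some $a'\in B'$ with $a'\succeq_ja$. Item (3) extends to these relations.

### 3.2 The samples

A *letter* is a pair $t=(\tau,\ell)$, where $\tau$ is a tree and $\ell\in\{1,\dots,Q\}$. Let $\Sigma$ be the set of letters. The letters that *keep* $t$ form the set
$$K(\tau,\ell)=\{(\tau',\ell'):\tau'\to\tau\}\ \cup\ \{(\tau,\ell'):\ell'\ge\ell\}.$$

Let $G$ be the free group on $\Sigma$. For $\Gamma\subseteq\Sigma$ let $H_\Gamma$ be the subgroup generated by $\Gamma$, and put $H_t=H_{K(t)}$. Let $\chi_t:G\to\{\pm1\}$ be the homomorphism that is $-1$ on $t$ and $+1$ on every other letter.

Call $N\le G$ *admissible* if it is normal, has finite index, and lies in the kernel of every $\chi_t$. For such an $N$, define a domain and one sample for each $g\in G/N$:
$$X_N=\{(t,gH_tN):t\in\Sigma,\ g\in G\},\qquad S_g=\big\{\big((t,gH_tN),\,\chi_t(g)\big):t\in\Sigma\big\}.$$
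Multiplying $g$ on the right by a letter $y$ preserves the point indexed by $t$ whenever $y$ keeps $t$. It changes the label indexed by $t$ exactly when $y=t$.

**Lemma 3.2.** *Let $N$ be admissible and let $g$ be uniform in $G/N$. Every $(k,b)$-scheme, with any fixed helper string, succeeds on $S_g$ with probability at most $(|\Sigma|+1)^k\,2^{b+1-Q}$.*

*Proof.* Fix a sequence $T$ of at most $k$ letters and a bit string. Consider the classifier reconstructed from that string and the examples of $S_g$ indexed by $T$.

By Lemma 3.1 there is a tree $\tau$ with an arrow to every tree in $T$, and it differs from all of them. Let $\mathcal E_\ell$ be the event that the classifier is correct on the examples indexed by $(\tau,1),\dots,(\tau,\ell)$.

Right multiplication by $(\tau,\ell)$ is a bijection of $G/N$. It preserves the message and the first $\ell-1$ of these examples. It also preserves the $\ell$-th point, while flipping its label. Hence $\Pr[\mathcal E_\ell]=\frac12\Pr[\mathcal E_{\ell-1}]$, so $\Pr[\mathcal E_Q]=2^{-Q}$. A union bound over $T$ and the bit string finishes the proof. ∎

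Since $|\Sigma|$ is linear in $Q$, this bound tends to $0$ as $Q\to\infty$. It remains to fit all the samples $S_g$ with a class whose complexity is about $\sqrt k$, independently of $Q$.

## 4 Stability properties of random marking

The function that fits $S_g$ must also take a value at each point of every other sample. That value will depend on the route from $g$ to the point. We describe routes as follows.

An *itinerary* is a finite sequence $E=(\Gamma_1,\dots,\Gamma_n)$ of nonempty sets of letters, called *steps*. It stands for a word over $\Gamma_1$, followed by a word over $\Gamma_2$, and so on. Step $i$ *holds* a stem if that stem is a child of the tree of every letter in $\Gamma_i$. Let $A_i$ be the set of stems held at step $i$, so $|A_i|\le k$. A *run* of a stem is a maximal interval of steps that hold it.

From now on assume $k\ge C_0R$, and put
$$L=\lceil\sqrt{k\ln k}\,\rceil,\qquad p=L/k,\qquad q=\lceil C_1\,2^RR^3L\ln k\rceil ,$$
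where $C_0$ and $C_1$ are large absolute constants. Then $(1-p)^{3L}\le k^{-3}$, and
$$(R+1)k^{-3}+k^{-1}+3Le^{-L/3}\le 1/R.\tag{1}$$

> **Algorithm 1: Mark-and-Score$(E)$**
>
> 1. Mark each run of each stem independently with probability $p$. Let $B_i\subseteq A_i$ be the stems whose run through step $i$ is marked.
> 2. For $i\le n'\le n$, call step $i$ *$j$-alive at time $n'$* if $|B_i|\le2L$ and $B_{i'}\succeq_jB_i$ for all $i\le i'\le n'$.
> 3. The *level* $\lambda_{n'}(a)$ of a tree or stem $a$ is the least $j<R$ such that $a\succ_jB_i$ for some step $i$ that is $j$-alive at time $n'$. If there is no such $j$, the level is $R$.
> 4. The *score* of a letter $t=(\tau,\ell)$ is $v(t,E)=\mathbb E[\lambda_n(\tau)]/R$.

The score is the confidence with which a label is predicted. It starts at $1$, and it nearly vanishes where the label has become ambiguous.

**Lemma 4.1.**

1. *If $E$ is empty then $v(t,E)=1$.*
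2. *If the last step of $E$ contains a letter with the same tree as $t$, then $v(t,E)\le e^{-L/3}\le1/R$.*
3. *Deleting a step that is contained in an adjacent step does not change $v(t,E)$.*

A point keeps the value it received when it first appeared, while the levels continue to evolve. The next lemma says that the two rarely drift apart.

Fix $E$ of length $n\ge1$. Define the following *birth times*, each equal to $0$ if there is no such step:

- for a stem $a\in A_n$, let $\beta(a)$ be the last step that does not hold $a$;
- for a letter $t$, let $\beta(t)$ be the last step not contained in $K(t)$;
- for a tree $\tau$, let $\beta(\tau)$ be the birth time of the letter $(\tau,1)$.

A tree $\tau$ is *touched* if one of its letters occurs in a step after $\beta(\tau)$.

**Lemma 4.2** (Stability). *With probability at least $1-1/R$ over the marks, both of the following hold.*

1. *All but $9RL$ stems $a\in A_n$ satisfy $|\lambda_{\beta(a)}(a)-\lambda_n(a)|\le1$.*
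2. *All but $3L$ touched trees $\tau$ satisfy $\lambda_i(\tau)\le1$ for every $\beta(\tau)\le i\le n$.*

Neither bound depends on $n$. The reason is that a single marked stem of low level, for as long as it is held, keeps alive an early step that accounts for all later points of that level.

Stability implies that the end of an itinerary, and everything reachable from there, reveals little about the itinerary.

**Definition 3** (Probes). A *probe* is a pair $(t,U)$ consisting of a letter and an itinerary. If $U$ is nonempty, its *response* to $E$ is $v(t,EU)$. If $U$ is empty, its response is $\pm v\big(t,(\Gamma_1,\dots,\Gamma_{\beta(t)})\big)$, where the minus sign is permitted only if $t$ occurs in a step after $\beta(t)$.

**Lemma 4.3.** *Fix $q$ probes. Let $\mathcal Z\subseteq[-1,1]^q$ be the set of their response vectors, over all $E$ and all permitted signs. Then*
$$\mathbb E_\sigma\sup_{z\in\mathcal Z}\frac1q\langle\sigma,z\rangle\le\frac7R .$$

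The proof replaces $E$ by its oldest living step at each level, together with the exceptions of Lemma 4.2. Complete proofs for this section appear in Appendix A.

## 5 From the Free Group to a Finite Class

A *template* is a function $f:\Sigma\times G\to[-1,1]$ such that $f(t,1)=1$ and $f(t,g)$ depends only on $t$ and the coset $gH_t$. It defines the class $\mathcal F(f)=\{F_g:g\in G\}$, where
$$F_g(t,hH_t)=\chi_t(g)\,f(t,g^{-1}h).$$
Convex combinations of templates are templates. If $f$ is constant on the cosets of an admissible $N$, then $\mathcal F(f)$ is a finite class on $X_N$, and $F_g$ fits $S_g$ exactly.

For an itinerary $E$ put $[E]=H_{\Gamma_1}\cdots H_{\Gamma_n}$, with $[\emptyset]=\{1\}$. For $e=\pm1$ put
$$D(t,E,e)=\{g\in[E]:\chi_t(g)=e\}\cdot H_t .$$
A template is *finitary* if, for each $t$, the value $f(t,g)$ is determined by the membership of $g$ in finitely many sets $D(t,E,e)$.

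**Proposition 5.1.** *There is a finitary template $f$ with $\mathrm{fat}_{10/R}(\mathcal F(f))<8q$.*

**Proposition 5.2.** *Let $f$ be a finitary template, $d\ge1$ an integer, and $\epsilon>0$. There are an admissible $N$ and a template $f^*$, constant on the cosets of $N$, such that $\mathfrak R_d(\mathcal F(f^*))\le\mathfrak R_d(\mathcal F(f))+\epsilon$.*

Both proofs, given in Appendix B, average a sequence of templates. A single template in the sequence may behave badly on some configuration of points, but a suitable convex combination behaves well on all of them. This averaging relies on having real values.

We also use the following bound of Mendelson and Vershynin (2003, Theorem 1). There are absolute constants $K_0,c_0>0$ such that, for $0<r<1$ and every probability measure $\mu$, a class bounded by $1$ has an $r$-cover in $L_2(\mu)$ of size at most $(2/r)^{K_0\,\mathrm{fat}_{c_0r}}$.

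*Proof of Theorem 2.1.* Let $R=\lceil C_2/\gamma\rceil$ for a large absolute constant $C_2$. We may assume $k\ge C_0R$: raising $k$ to this value strengthens item 3 and costs only a factor polynomial in $R$ in item 2. Choose $Q$ so that the bound of Lemma 3.2 is at most $\delta$.

Take $f$ from Proposition 5.1, and put $r=10/(c_0R)$ and $d=qR^3$. The covering bound and Massart's lemma give
$$\mathfrak R_d(\mathcal F(f))\le r+\sqrt{16K_0\,q\ln(2/r)/d}=O(1/R).$$
Proposition 5.2 with $\epsilon=1/R$ gives $N$ and $f^*$ with $\mathfrak R_d(\mathcal F(f^*))\le\gamma$.

Use the class $\mathcal F(f^*)$ on $X_N$, and the sample $S_g$ with $g$ uniform. Item 1 holds because $f^*$ is a template. Item 2 holds because $d=2^{O(R)}\sqrt k\ln^{3/2}k$. Item 3 is Lemma 3.2. ∎

## 6 Conclusions

For margin classifiers, the number of examples needed to compress can be nearly the square of the number needed to learn, even with helper strings and extra bits.

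Three questions remain. The first is the binary conjecture, which our argument does not settle: both the one-level slack in Lemma 4.2 and the averaging in Section 5 need real values. The second is the gap between our quadratic lower bound and the exponential upper bound for real-valued classes. The third is whether a similar separation occurs for a standard norm-constrained architecture, since our class is built for the purpose.

## Appendix A. Complete proofs for Section 4

### A.1 Proof of Lemma 4.1

Item 1 is immediate.

For item 2, every stem in $B_n$ is a child of the tree $\tau$ of $t$, so $\tau\succ_0B_n$. Hence $\lambda_n(\tau)=0$ unless $|B_n|>2L$. The size $|B_n|$ is binomial with mean at most $L$, so by the Chernoff bound this has probability at most $e^{-L/3}$.

For item 3, suppose $\Gamma_i\subseteq\Gamma_{i'}$ with $|i-i'|=1$. Then $A_{i'}\subseteq A_i$, so deleting step $i$ merges no two run intervals. We may therefore use the same marks for both itineraries, and then $B_{i'}\subseteq B_i$. We compare the steps that are $j$-alive at the end.

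- A step other than $i$ is $j$-alive in one itinerary exactly when it is in the other. Indeed, any requirement on $B_i$ follows from the same requirement on its subset $B_{i'}$.
- If step $i$ is $j$-alive and $\tau\succ_jB_i$, then step $i'$ is $j$-alive and $\tau\succ_jB_{i'}$.

So the final levels coincide. ∎

### A.2 Proof of Lemma 4.2

Call a stem $a\in A_n$ *marked* if its last run, which consists of the steps after $\beta(a)$, is marked. These events are independent and have probability $p$.

**Levels rarely rise.** Fix $j<R$. List the stems $a\in A_n$ with $\lambda_{\beta(a)}(a)=j$ in order of birth, breaking ties in a fixed way. Reveal the marks of all runs in the order in which the runs begin. Whether $a$ is on the list is then known before the mark of its last run is revealed. So, except with probability $(1-p)^{3L}\le k^{-3}$, either the list has fewer than $3L$ entries or one of its first $3L$ entries is marked.

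In the second case, call that entry $a^*$. Choose a step $i^*$ that is $j$-alive at time $\beta(a^*)$ and has $a^*\succ_jB_{i^*}$. Every set $B_{i'}$ with $i'>\beta(a^*)$ contains $a^*$, so $i^*$ is still $j$-alive at time $n$.

Now let $a$ be $a^*$ or a later entry. Choose a step $i$ that is $j$-alive at time $\beta(a)$ and has $a\succ_jB_i$.

- If $i\ge i^*$, then $B_i\succeq_jB_{i^*}$, and so $a\succ_{j+1}B_{i^*}$.
- If $i<i^*$, then $B_{i^*}\succeq_jB_i$, because $i^*\le\beta(a)$. Hence $B_{i'}\succeq_{j+1}B_i$ for all $i'\ge i^*$, and $i$ is $(j+1)$-alive at time $n$.

In both cases $\lambda_n(a)\le j+1$. Summing over $j$, except with probability $Rk^{-3}$, at most $3RL$ stems have $\lambda_n(a)>\lambda_{\beta(a)}(a)+1$.

**Levels rarely fall.** The nested sets $P_i=\{a\in A_n:\beta(a)<i\}$ do not depend on the marks, and they take at most $k$ distinct nonempty values. By a union bound, the following holds except with probability $k^2\cdot k^{-3}$:

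> Whenever the root color of some $a\in P_i$ fails to beat the root colors of at least $3L$ members of $P_i$, one of those members is marked.

Assume this event, and fix $j<R$. Let $i_j$ be the earliest step that is $j$-alive at time $n$. If there is no such step, no stem has final level $j$. Otherwise, by Lemma 3.1(3), every $a\in A_n$ with $\lambda_n(a)=j$ satisfies $a\succ_{j+1}B_{i_j}$.

If $i_j\le\beta(a)$, this gives $\lambda_{\beta(a)}(a)\le j+1$. If not, then $a\in P_{i_j}$. The set $B_{i_j}$ contains all marked members of $P_{i_j}$, so by Lemma 3.1(4) the stem $a$ beats them all. Thus $a$ fails to beat fewer than $3L$ members of $P_{i_j}$. There are fewer than $6L$ such stems, since among any $6L$ stems one fails to beat at least half of them.

Summing over $j$, at most $6RL$ stems have $\lambda_{\beta(a)}(a)>\lambda_n(a)+1$. Together with the previous part, this gives item 1.

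**Touched trees.** List the touched trees as $\tau_1,\tau_2,\dots$, ordered by the last steps $i_1\le i_2\le\cdots$ in which they occur.

Let $r<r'$. Step $i_{r'}$ comes after $\beta(\tau_r)$, so it is contained in $K(\tau_r,1)$, and hence $\tau_{r'}\to\tau_r$. By Lemma 3.1, the two trees have different stems and $\tau_r\not\to\tau_{r'}$. So step $i_r$ is not contained in $K(\tau_{r'},1)$, and
$$i_r\le\beta(\tau_{r'})<i_{r'} .$$
Also, every step after $i_r$ holds $\bar\tau_r$.

Suppose there are more than $3L$ touched trees. Except with probability $k^{-3}+3Le^{-L/3}$, some $r\le3L$ has $\bar\tau_r$ marked and $|B_{i_r}|\le2L$. We have $\tau_r\succ_0B_{i_r}$, and all later sets $B_{i'}$ contain $\bar\tau_r$. So step $i_r$ stays $0$-alive up to time $n$.

For $r'>3L$ we have $\tau_{r'}\succ_0\tau_r$, and hence $\tau_{r'}\succ_1B_{i_r}$. So $\lambda_i(\tau_{r'})\le1$ for all $i_r\le i\le n$, which gives item 2.

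The total failure probability is at most $1/R$ by (1). ∎

### A.3 Proof of Lemma 4.3

Let the probes be $(t_i,U_i)$, and let $\tau_i$ be the tree of $t_i$.

**A coupling.** We mark the runs of all the itineraries $EU_i$ using two kinds of coins. The *shared coins* are used for every $E$:

- one coin per stem, for its run (there is at most one) that contains the last step of $E$ or the first step of $U_i$;
- for each $i$, one coin per remaining run inside $U_i$.

The remaining runs inside $E$ get *private coins*. Each $EU_i$ then has the correct law. The marked sets along $U_i$ depend only on the shared coins, and those along $E$ are the same for all $i$.

**A summary of $E$.** For each $j\le R-2$, let $C_j$ be the marked set of the earliest step that is $j$-alive at the end of $E$, if there is one. Let $\mu_i$ be the level of $\tau_i$ at the end of $EU_i$. Define $\hat\mu_i$ as the minimum of the following numbers:

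- the level of $\tau_i$ computed from the steps of $U_i$ alone, which is $R$ if $U_i$ is empty;
- each $j+1$ such that $\tau_i\succ_{j+1}C_j$ and every marked set along $U_i$ is $\succeq_{j+1}C_j$.

Each candidate below $R$ is witnessed by a living step, so $\mu_i\le\hat\mu_i$. Conversely, suppose $\mu_i=j\le R-2$ is witnessed by a step of $E$ with marked set $B$. Then $B\succeq_jC_j$, and Lemma 3.1(3) makes $j+1$ a candidate. Hence
$$\mu_i\le\hat\mu_i\le\mu_i+1 .\tag{2}$$

Given the shared coins, $\hat\mu$ depends on $E$ only through the $(j+1)$-shapes of the members of each $C_j$. Moreover, $C_j$ is irrelevant unless each of these shapes occurs in some $\tau_i$ at depth at most $2^{j+1}$. There are at most $2qk^{2^R}$ such shapes, and $|C_j|\le2L$. So $\hat\mu$ takes at most $(4qk^{2^R})^{2RL}$ values.

**Probes with empty $U_i$.** Call these probes *local*. A *block* is either the set of local probes whose tree has a given stem, or the set of local probes with letters $(\tau,\ell)$, for a given $\tau$ and $\ell$ in a given interval. There are at most $2q^2$ nonempty blocks.

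Let $M$ be the set of vectors obtained from a possible $\hat\mu/R$ by at most $18RL$ *overwrites*. An overwrite sets one block to a constant in $\frac1R\mathbb Z\cap[-1,1]$. The set $M$ depends only on the shared coins, and the choice of $q$ gives
$$\ln|M|\le2RL\ln(4qk^{2^R})+18RL\ln(8Rq^2)\le\frac{q}{2R^2}.\tag{3}$$

Fix $z\in\mathcal Z$, arising from $E$. Then $z=\mathbb E Z$, where $Z_i$ is the corresponding signed level divided by $R$. We first modify $Z$ slightly. For a touched tree $\tau$, let $\ell^*$ be the least index such that $(\tau,\ell^*)$ occurs after $\beta(\tau)$. A local probe with letter $t=(\tau,\ell)$ is of one of three kinds.

- If $\ell<\ell^*$, then $\beta(t)=\beta(\tau)$ and the sign is $+$.
- If $\ell=\ell^*$, then $\beta(t)=\beta(\tau)$ and either sign is possible. Identical probes are understood to receive the same sign.
- If $\ell>\ell^*$, then step $\beta(t)$ contains a letter of $\tau$. So the response has absolute value at most $1/R$, by Lemma 4.1(2).

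Set $Z_i=0$ for probes of the third kind. Now $\|z-\mathbb EZ\|_\infty\le1/R$, and the local probes of each touched tree split into three blocks on which $Z$ is constant.

We claim that, on the event of Lemma 4.2, $Z$ is within $3/R$ of a member of $M$ in the sup norm. If $E$ is empty this follows from (2). Otherwise, start from $\hat\mu/R$. Overwrite the block of each exceptional stem $a$ by $\lambda_{\beta(a)}(a)/R$. Then overwrite the three blocks of each exceptional touched tree by their values in $Z$. This uses at most $18RL$ overwrites. The probes outside the exceptional touched trees are handled as follows.

- For a nonlocal probe, or a local probe with $\beta(t_i)=n$ whose tree is untouched, the error is at most $1/R$ by (2).
- For any other local probe with an untouched tree, $\bar\tau_i\in A_n$, $\beta(t_i)=\beta(\bar\tau_i)$, and the sign is $+$. Either the coordinate was overwritten correctly, or the error is at most $2/R$ by (2) and Lemma 4.2(1).
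- For a local probe with a nonexceptional touched tree, all the relevant levels are at most $1$. In particular its stem is not exceptional. So $|Z_i|\le1/R$ and $\hat\mu_i\le2$, and the error is at most $3/R$.

**Conclusion.** The event of Lemma 4.2 fails with probability at most $1/R$. So for every $\sigma$ and every $z\in\mathcal Z$,
$$\frac1q\langle\sigma,z\rangle\le\mathbb E_{\rm shared}\max_{y\in M}\frac1q\langle\sigma,y\rangle+\frac1R+\frac3R+\frac2R .$$
Average over $\sigma$. By Massart's lemma and (3), the first term contributes at most $\sqrt{2\ln|M|/q}\le1/R$. ∎

## Appendix B. Complete proofs for Section 5

### B.1 An averaging lemma

**Lemma B.1.** *Let $\Lambda_1,\Lambda_2,\dots$ be functions from a set $\Omega$ to $[-1,1]$. Suppose that every ultrafilter $\mathcal U$ on $\Omega$ satisfies $\lim_{\mathcal U}\Lambda_r\le\eta$ for all sufficiently large $r$. Then, for every $\epsilon>0$, some finite convex combination of the $\Lambda_r$ is at most $\eta+\epsilon$ everywhere on $\Omega$.*

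*Proof.* The functions $(\Lambda_r-\eta)_+$ extend continuously to the compact space of ultrafilters, where they converge pointwise to $0$. By dominated convergence they converge weakly to $0$. By Mazur's lemma, some convex combination of them has sup norm at most $\epsilon$. ∎

When an ultrafilter is fixed, "for most $\omega$" means for all $\omega$ in some set belonging to it. Any quantity with finitely many possible values is constant for most $\omega$.

### B.2 Itineraries of long words

We identify an element of $G$ with its reduced word, and we ignore exponents when speaking of its letters. Then $w\in[E]$ exactly when $w$ splits into consecutive, possibly empty, pieces over $\Gamma_1,\dots,\Gamma_n$.

Write $E\le E'$ if there is a nondecreasing map $\pi$ with $\Gamma_i\subseteq\Gamma'_{\pi(i)}$ for all $i$. This implies $[E]\subseteq[E']$. Call $E$ *reduced* if no step is contained in an adjacent step.

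The relation $\le$ is a partial order on reduced itineraries. To see this, suppose $E\le E'\le E$. The composite map $\theta$ is nondecreasing and has $\Gamma_i\subseteq\Gamma_{\theta(i)}$. The largest $i$ with $\theta(i)>i$ would have $\theta(i)=i+1$, which contradicts reducedness. The case $\theta(i)<i$ is symmetric. So both composites are the identity, and $E=E'$.

Repeatedly deleting steps contained in an adjacent step turns any $E$ into a reduced $E^\circ$ with $E\le E^\circ\le E$. By Lemma 4.1(3), $v(t,E^\circ)=v(t,E)$.

For $r\ge1$, consider the reduced itineraries $E$ of length at most $r$ with $w\in[E]$. This set contains $(\Sigma)$. Let $E_r(w)$ be a minimal element of it, chosen by a fixed rule that depends only on the set.

Now let $(w_\omega)$ be a family of words, and fix an ultrafilter. An itinerary $E$ is a *profile* of the family if most $w_\omega$ split into pieces whose letter sets are exactly $\Gamma_1,\dots,\Gamma_n$, and each piece with $|\Gamma_i|>1$ is *rich*. Here rich means that for every $s$, for most $\omega$, the piece contains $s$ disjoint intervals that each use all of $\Gamma_i$. If the words are concatenations without cancellation, then concatenating profiles of the parts gives a profile.

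**Lemma B.2.** *Every family has a profile. If $E$ is a profile of length at most $r$, then $E_r(w_\omega)=E^\circ$ for most $\omega$.*

*Proof.* Induct on the size of the letter set $\Gamma$ of most $w_\omega$. If $\Gamma$ is empty, use the empty itinerary. If $|\Gamma|=1$ or the whole word is rich, use $(\Gamma)$.

Otherwise, cut each word greedily into shortest intervals that use all of $\Gamma$, plus a remainder. The number of intervals is constant for most $\omega$. Split the last letter off each interval. Every resulting piece has a smaller letter set, and we concatenate the profiles of the pieces.

For the second claim, $E'=E_r(w_\omega)$ is constant for most $\omega$. Splitting $w_\omega$ according to $E'$ makes fewer than $r$ cuts. So, for most $\omega$, each piece of the profile has an uncut interval that uses all its letters. This shows $E\le E'$. Since $w_\omega\in[E^\circ]$, minimality gives $E'=E^\circ$. ∎

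### B.3 Proof of Proposition 5.1

**The templates.** For $g\in G$, let $g_t$ be $g$ with its longest suffix over $K(t)$ removed. It depends only on the coset $gH_t$. For $h\in H_t$ the product $g_th$ has no cancellation. Hence
$$g_t\in[E]\iff g\in[E]H_t=D(t,E,+1)\cup D(t,E,-1).$$
With $E=E_r(g_t)$, define
$$f_r(t,g)=\big(\mathbf 1[g\in D(t,E,+1)]-\mathbf 1[g\in D(t,E,-1)]\big)\,v(t,E).$$
This is a finitary template. We claim that
$$\big|f_r(t,g)-\chi_t(g_t)\,v(t,E_r(g_t))\big|\le1/R.\tag{4}$$

We always have $g\in D(t,E,\chi_t(g_t))$, so the left side vanishes unless $g$ lies in both sets. In that case $g_th\in[E]$ for some $h\in H_t$ that contains the letter $t$. This letter must fall in the last step of $E$. Otherwise $g_t$ would fit $E$ with its last step deleted, contradicting minimality. Now Lemma 4.1(2) gives (4).

**Configurations with a hub.** Let $\Omega$ consist of the tuples
$$\omega=\big(o,\ (t_i,h_i)_{i\le q},\ (g_\sigma)_{\sigma\in\{\pm1\}^q}\big)$$
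such that, in the Cayley tree of $G$, the vertex $o$ lies on the path from every $g_\sigma$ to every $h_i$. For a template $f$ put
$$\Lambda(f,\omega)=\mathbb E_\sigma\frac1q\sum_i\sigma_i\,\chi_{t_i}(g_\sigma)\,f(t_i,g_\sigma^{-1}h_i).\tag{5}$$
Write $w_\sigma=g_\sigma^{-1}o$ and $u_i=o^{-1}h_i$. The products $w_\sigma u_i$ have no cancellation.

Fix an ultrafilter on $\Omega$. For most $\omega$, the letters $t_i$ and the signs $e_i=\chi_{t_i}(o)\,\chi_{t_i}((u_i)_{t_i})$ are constant. Let $U_i$ be a profile of $(u_i)_{t_i}$.

Cut $w_\sigma$ at the ends of all its prefixes $(w_\sigma)_t$, for $t\in\Sigma$. The order of these cuts is constant for most $\omega$. Concatenate profiles of the pieces to get a profile $E_\sigma$ of $w_\sigma$. By construction, the first $\beta(t)$ steps of $E_\sigma$ form a profile of $(w_\sigma)_t$. There are two cases for each $i$.

- If $U_i$ is nonempty, then $(w_\sigma u_i)_{t_i}=w_\sigma\cdot(u_i)_{t_i}$, which has profile $E_\sigma U_i$. The product of $\chi_{t_i}(g_\sigma)$ with the sign in (4) is $e_i$.
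- If $U_i$ is empty, then $(w_\sigma u_i)_{t_i}=(w_\sigma)_{t_i}$. The product of signs is $e_i$ times the value of $\chi_{t_i}$ on the suffix removed from $w_\sigma$. That value depends only on $t_i$ and $w_\sigma$, and it is $+1$ unless $t_i$ occurs after step $\beta(t_i)$.

By Lemma B.2 and (4), for all large $r$ and most $\omega$, each number $\chi_{t_i}(g_\sigma)f_r(t_i,g_\sigma^{-1}h_i)$ is within $1/R$ of $e_i$ times a response of the probe $(t_i,U_i)$ to $E_\sigma$. Fixed signs do not change a Rademacher average. So Lemma 4.3 gives $\lim\Lambda(f_r,\omega)\le8/R$.

Since $\Lambda$ is linear in $f$, Lemma B.1 yields a finitary template $f$ with
$$\Lambda(f,\omega)\le9/R\qquad\text{for all }\omega\in\Omega.\tag{6}$$

**Finding a hub.** Suppose $\mathcal F(f)$ shatters $8q$ points $(t_i,h_iH_{t_i})$ at scale $10/R$. For each sign pattern choose a $g$ such that $F_g$ realizes it. Choose a vertex $o$ of the Cayley tree whose removal leaves at most $4q$ of the $h_i$ in each component.

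Group the sign patterns by the component that contains the chosen $g$. Use a single group for $o$ and for all components containing no $h_i$. There are at most $8q+1$ groups, so one of them has at least $2^{8q}/(8q+1)$ patterns. Let $I$ index the $h_i$ outside the component of this group. Then $|I|\ge4q$, and the group induces at least
$$\frac{2^{|I|}}{8q+1}>2^{0.82|I|}\ge\sum_{s\le|I|/4}\binom{|I|}{s}$$
patterns on $I$.

By the Sauer–Shelah lemma, the group realizes all patterns on some $q$ indices of $I$. The paths from its elements $g$ to these $h_i$ pass through $o$. This gives an $\omega\in\Omega$ with $\Lambda(f,\omega)\ge10/R$, which contradicts (6). ∎

### B.4 Proof of Proposition 5.2

We use the following special case of a theorem of Herwig and Lascar (2000, Theorem 3.3).

> Consider a finite system of equations $xH=yH$ or $xH=cH$ in a finitely generated free group. Here $x,y$ are unknowns, $c$ is a constant, and $H$ is a finitely generated subgroup that may vary with the equation. If the system has no solution, then each $H$ can be enlarged to a subgroup of finite index so that the system still has no solution.

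Let $N_r$ be the intersection of all subgroups of $G$ of index at most $r+1$. These groups are admissible and decreasing, and every subgroup of finite index contains one of them. Therefore:

$(*)$ *If a system is solvable for every $r$ when each $H$ is replaced by $HN_r$, then it is solvable.*

When $\chi_t(g)$ is prescribed, the condition $g^{-1}h\in D(t,E,e)$ can be written as such a system. Put $z_0=g$, introduce unknowns $z_1,\dots,z_n$, and require
$$z_{i-1}H_{\Gamma_i}=z_iH_{\Gamma_i}\ \ (i\le n),\qquad z_nH_t=hH_t,\qquad\chi_t(z_n)=e\,\chi_t(g).$$
The last condition is a coset equation for the finitely generated subgroup $\ker\chi_t$. If $g^{-1}h\in D(t,E,e)N_r$, then the system is solvable with every subgroup enlarged by $N_r$.

Since $f$ is finitary, we can write $f(t,g)=\Phi_t(\{D\in\mathcal D_t:g\in D\})$. Here $\mathcal D_t$ is a finite family of sets $D(t,E,e)$, and we extend $\Phi_t$ by $0$ to subfamilies that never occur. Define
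$$f^{(r)}(t,g)=\Phi_t(\{D\in\mathcal D_t:g\in DN_r\}).$$
This function is constant on the cosets of $H_tN_r$. By $(*)$, for large $r$ we have $1\in DN_r$ only if $1\in D$. So $f^{(r)}$ is a template for all large $r$, and we discard the other values of $r$.

Now let $\Omega$ be the set of *all* tuples $\omega=((t_i,h_i)_{i\le d},(g_\sigma)_{\sigma\in\{\pm1\}^d})$. Define $\Lambda$ as in (5), with $d$ in place of $q$. For any template $f'$ we have $\sup_\omega\Lambda(f',\omega)=\mathfrak R_d(\mathcal F(f'))$.

Fix an ultrafilter on $\Omega$. The letters $t_i$ are constant for most $\omega$. Call a triple $(\sigma,i,D)$ with $D\in\mathcal D_{t_i}$ *persistent* if, for every $r$, most $\omega$ satisfy $g_\sigma^{-1}h_i\in DN_r$. There are finitely many triples. So there is an $r_0$ such that, for most $\omega$, every nonpersistent triple has $g_\sigma^{-1}h_i\notin DN_{r_0}$.

Consider the following requirements on unknowns $g_\sigma$ and $h_i$:

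- each lies in the coset of $N_{r_0}$ that it occupies for most $\omega$, which also prescribes all its signs $\chi_t$;
- $g_\sigma^{-1}h_i\in D$ for every persistent triple.

This is a finite system, and it is solvable after enlargement by any $N_r$. By $(*)$ it has a solution $\omega^*$. The solution satisfies the persistent memberships, and it violates all the others because of its cosets modulo $N_{r_0}$. Hence, for every $r\ge r_0$ and most $\omega$,
$$\Lambda(f^{(r)},\omega)=\Lambda(f,\omega^*)\le\mathfrak R_d(\mathcal F(f)).$$

Lemma B.1 now gives a finite convex combination $f^*$ of the $f^{(r)}$ with $\mathfrak R_d(\mathcal F(f^*))\le\mathfrak R_d(\mathcal F(f))+\epsilon$. It is constant on the cosets of $N_r$, where $r$ is the largest index used. ∎
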